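# The triangle inequality for predictive complexity with a bounded mixable loss, to within a logarithmic term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let x and y be binary sequences of length n with predictive complexities KG(y) ≤ k and KG(x|y) ≤ ν. M. Vyugin and V. V'yugin found the largest possible value of KG(x) up to a constant factor, for unbounded k and ν = Ω(log n). We find it up to an additive term O(log n), uniformly for all k and ν above a fixed constant. The loss function is assumed to be computable, bounded, mixable and non-trivial, and to vanish on correct categorical predictions. The value is given by a finite-dimensional optimization problem, which we solve for the square loss. No formula independent of the version of KG can have a uniform error o(log n). We obtain the same precision under a constraint on the complexity of the pair. For k → ∞ and k = o(n), we find the exact constants in the expanding property and in the maximal amount of predictive information.

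## 1 Introduction

In on-line prediction the bits of a sequence x are revealed one at a time, and each is preceded by a forecast whose quality is measured by a loss function. Predictive complexity KG(x), introduced by Vovk (see [13]), is the least total loss attainable by a method that is computable in the limit from above. The conditional complexity KG(x|y) corresponds to a predictor who also receives the bits of y on-line.

Suppose that y is easy to predict, and that x is easy to predict given y. How hard can it be to predict x alone? Put

$$F_n(k,\nu)=\max\{KG(x):\ l(x)=l(y)=n,\ KG(y)\le k,\ KG(x|y)\le\nu\}.$$

For Kolmogorov complexity the analogous quantity is at most k + ν + O(1). Vyugin and V'yugin [15] discovered that bounded losses behave differently. Their main result [15, Theorem 2] is

$$F_n(k,\nu)=\Theta\big(\nu+k\log(n/k)\big)\tag{1}$$

for unbounded k and ν = Ω(log n), both at most linear in n. We know of no later improvement of (1).

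The two sides of (1) are a constant factor apart. Take the square loss, k → ∞, k = o(n), and ν a large enough multiple of log n. The lower bound stated in [15] then has coefficient 1/8 at k log(n/k). The upper bound comes from an inequality involving the Kolmogorov complexity of y, and this route cannot give a coefficient below (ln 2)/2 ≈ 0.347. We shall see that the true coefficient is 1/4.

Our main result, Theorem 2, replaces (1) by

$$F_n(k,\nu)=V_n(k,\nu)+O(\log n).$$

Here V_n is defined in (6) through the Shannon entropy and the generalized entropy of the loss. The formula holds for all k and ν above a constant, including the linear range. It covers all the loss functions of [15], and it does not need their symmetry assumption.

For the square loss the answer is explicit (Theorem 3). Let H be the binary entropy function. Define φ by φ(p(1−p)) = H(p), with φ = 1 on [1/4,∞). Then

$$F_n(k,\nu)=\tfrac14\max\big\{m\in[0,n]:\ m\,(1-\varphi(\nu/m))\le n\,\varphi(k/n)\big\}+O(\log n).$$

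We first prove the upper bound (Proposition 4) and then construct sequences attaining it (Theorem 1). Theorem 2 also allows a constraint on the complexity of the pair, and so sharpens [15, Theorem 3]. Section 4 gives the leading constants for k → ∞, k = o(n). One of them replaces the Θ-estimate of predictive information in [15, (32)].

Several earlier ideas are used. Generalized entropy was applied to the comparison of complexities of a single sequence or language in [8, 10], and easily predictable sequences were counted in [9, 14]. Our upper bound is a variant of Vovk's aggregating algorithm [12]. Information constraints of the kind that defines V_n occur in rate-distortion theory and in the work of Gossner, Hernández and Neyman [7] and of Cuff and Zhao [3] on communication through actions. Those works concern limiting average payoffs. Our lower bound uses a random tree code, a classical device which Merhav [11] analysed through directed polymers. To reach logarithmic precision we use the rotation and second moment arguments developed for branching random walks by Devroye and Reed [4] and Addario-Berry and Reed [1].

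## 2 Predictive complexity

Outcomes and signals are binary. We write l(x) for the length of x, xⁱ for its prefix of length i, and ∅ for the empty sequence. For sequences of equal length, [y,x] = y₁x₁…yₙxₙ. The symbol log denotes the binary logarithm, and n ≥ 2 in all estimates.

Throughout the paper λ: {0,1}×[0,1] → [0,∞) is a computable loss function, hence continuous and bounded. We assume that

$$\lambda(0,0)=\lambda(1,1)=0,\qquad b=\min_\gamma\max_\sigma\lambda(\sigma,\gamma)>0,$$

and put a = max λ. We also assume that λ is *η-mixable* for some η > 0. This means that for any finitely many predictions γᵢ, and weights wᵢ ≥ 0 with sum 1, there is a γ such that

$$\lambda(\sigma,\gamma)\le-\frac1\eta\ln\sum_i w_i e^{-\eta\lambda(\sigma,\gamma_i)},\qquad\sigma=0,1.$$

The square loss (σ−γ)² satisfies these assumptions with a = 1, b = 1/4 and η = 2.

A *measure of predictive complexity* is a function M(x|y) of two sequences of equal length with the following properties.

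- (i) M(∅|∅) = 0. For all x, y and each bit ξ there is a prediction γ such that M(xσ|yξ) ≥ M(x|y) + λ(σ,γ) for σ = 0, 1.
- (ii) M is semicomputable from above.

The total loss of a computable strategy is an example. A measure is allowed to ignore y.

**Proposition 1** (Vovk; see [15, Proposition 1]). *There is a measure of predictive complexity KG such that KG(x|y) ≤ M(x|y) + O(ℓ+1) for all x and y whenever a program of length ℓ enumerates a measure M from above.*

Fix such a version KG and put KG(x) = KG(x|0^{l(x)}). Unless stated otherwise, constants depend only on λ and on this version. By (i) there is a strategy Λ, possibly non-computable, with

$$KG(x\sigma)\ge KG(x)+\lambda(\sigma,\Lambda(x)).\tag{2}$$

All complexities of sequences of length n are O(n). Moreover,

$$KG([y,x])\le KG(y)+KG(x|y)+O(1).\tag{3}$$

Indeed, the function equal to KG(y) + KG(x|y) at [y,x], and to KG(yξ) + KG(x|y) at [y,x]ξ, is a measure.

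The *generalized entropy* of λ is the concave function

$$G(p)=\min_\gamma\big((1-p)\lambda(0,\gamma)+p\lambda(1,\gamma)\big).$$

All random variables below take finitely many values. For a binary X put

$$G(X|U)=\mathbf E\,G(\mathbf P(X=1|U))=\min_f\mathbf E\,\lambda(X,f(U)),$$

and write G(X) if U is constant. Shannon entropy and mutual information are denoted by H and I.

The next facts are standard (see [5, 6, 10]). For completeness they are proved in Appendix A.

**Proposition 2.**

*(a) Given reals g₀ and g₁, there is a γ with λ(σ,γ) ≤ g_σ for σ = 0, 1 if and only if (1−p)g₀ + pg₁ ≥ G(p) for all p ∈ [0,1].*

*(b) We have max G = b and b·min(p,1−p) ≤ G(p) ≤ a·min(p,1−p).*

*(c) If P(X=1) = p and γ_p attains G(p), then E exp(η(λ(X,γ_p) − λ(X,γ))) ≤ 1 for every γ.*

*(d) We have G(X|T) − G(X|Z,T) ≤ (ln 2/η) I(X;Z|T).*

A *scheme* is a quadruple of random variables (T,Y,X,Z) with X and Y binary. Informally, T is the current mode of operation, Y is the signal, X is the outcome, and Z is the advice about X extracted from all the signals received so far. Put

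$$J=I(X;Z|T)-H(Y|T).$$

A scheme is *feasible* if J ≤ 0, that is, if the advice uses no more information than the signals carry.

The information available at signal loss κ is

$$R(\kappa)=\max\{H(Y|T):G(Y|T)\le\kappa\}.\tag{4}$$

Proposition 2(b) and the concavity of H give

$$H(\min(\tfrac12,\kappa/a))\le R(\kappa)\le H(\min(\tfrac12,\kappa/b)).\tag{5}$$

In particular, nR(k/n) = Θ(k log(2bn/k)) for 0 < k ≤ bn.

For k, ν, μ ∈ [0,∞] define

$$V_n(k,\nu,\mu)=\max\ nG(X|T),\tag{6}$$

where the maximum is over feasible schemes satisfying

$$G(Y|T)\le k/n,\qquad G(X|Z,T)\le\nu/n,\qquad G(Y|T)+G(X|Z,T)\le\mu/n.$$

We omit μ when μ = ∞.

Only the vector (G(X|T), G(Y|T), G(X|Z,T), J) matters in (6). The set of these vectors is convex, because schemes can be mixed by a coin whose value is included in T.

By Carathéodory's theorem each vector is realized with at most 4 values of Z and 5 values of T. First, for each value of T, we reduce Z while preserving the averages over Z of p, G(p) and H(p), where p = P(X=1|Z,T). Then we reduce T while preserving the four coordinates. So the set of vectors is compact, and the maxima (4) and (6) exist.

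The function V_n(k,ν) = nV₁(k/n,ν/n) is nondecreasing and concave in (k,ν). It does not change if k or ν is truncated at bn.

**Proposition 3.** *For all k, ν ≥ 0,*

$$\max\{\min(\nu,bn),\ bnR(k/n)\}\le V_n(k,\nu)\le\min(\nu,bn)+\frac{\ln2}{\eta}\,nR(k/n),\tag{7}$$

$$V_n(k+1,\nu+1)\le V_n(k,\nu)+O(\log n).\tag{8}$$

*Proof.* The upper bound in (7) follows from Proposition 2(d). For the first lower bound take T, Y and Z constant and G(X) = min(ν/n,b).

For the second lower bound take (T,Y) attaining R(k/n). Add to T an independent coin with probability of heads R(k/n). On heads let X = Z have the distribution that maximizes G, and on tails let X = Z = 0.

By concavity and (7),

$$V_n(k+1,\nu)-V_n(k,\nu)\le V_n(1,\nu)-V_n(0,\nu)=O(\log n).$$

Similarly, V_n(k,ν+1) − V_n(k,ν) ≤ V_n(k,1) − V_n(k,0). To bound this difference, take a scheme attaining V_n(k,1) and put e = H(X|Z,T) ≤ R(1/n). We may assume H(X|T) > 0.

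Using an independent coin recorded in T, replace X by 0 with probability θ = e/H(X|T). Let the new Z equal the new X. The new mutual information is H(X|T) − e ≤ H(Y|T), so the new scheme is admissible for V_n(k,0). By Proposition 2(d) with Z = X, the objective has decreased by

$$n\theta G(X|T)\le(\ln2/\eta)\,ne=O(\log n).\qquad\square$$

## 3 Optimal expanding property

We begin with the sharp form of the triangle inequality.

**Proposition 4.** *Let k, ν, μ ≥ 1. If x and y have length n and satisfy KG(y) ≤ k, KG(x|y) ≤ ν and KG([y,x]) ≤ μ, then*

$$KG(x)\le V_n(k,\nu,\mu)+O(\log n).$$

*Proof.* By monotonicity we may assume that k, ν and μ are O(n).

Consider the scheme with T, X, Z constant and P(Y=1) = 1/(2(a+1)n). It satisfies all four constraints of (6), including J ≤ 0, with slack at least 1/(2(a+1)n). Hence Lagrange duality applies on the convex set of vectors described above. It gives u, s, r, t ≥ 0 and ψ such that nψ + uk + sν + rμ = V_n(k,ν,μ) and

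$$G(X|T)\le\psi+(u+r)G(Y|T)+(s+r)G(X|Z,T)+tJ\tag{9}$$

for every scheme, feasible or not.

Substituting the scheme just considered shows that u + s + r + t = O(n). Substituting a constant scheme shows that ψ ≥ 0, and clearly ψ ≤ b.

Replace each of u, s, r, t by the next strictly larger multiple of 1/n. Replace ψ by a multiple of 1/n in [ψ+1/n, ψ+2/n]. Since J ≥ −1, inequality (9) remains true. Now t > 0, the five numbers have a description of length O(log n), and

$$n\psi+uk+s\nu+r\mu\le V_n(k,\nu,\mu)+O(1).\tag{10}$$

For sequences of any common length put

$$\Gamma(x,y)=uKG(y)+sKG(x|y)+rKG([y,x]),$$

$$M(x)=\psi\,l(x)-t\log\sum_{y:\,l(y)=l(x)}2^{-\Gamma(x,y)/t}.$$

Then M(∅) = 0, and a program of length O(log n) enumerates M from above. It remains to check the inequality in (i).

Fix x, and let w(y) be the probability distribution proportional to 2^{−Γ(x,y)/t}. Property (i) of KG gives

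$$\Gamma(x\sigma,y\xi)\ge\Gamma(x,y)+e(\sigma,y,\xi),$$

where

$$e(\sigma,y,\xi)=u\lambda(\xi,\gamma_1)+r\lambda(\xi,\gamma_2)+s\lambda(\sigma,\gamma_3)+r\lambda(\sigma,\gamma_4).$$

Here γ₁ and γ₂ depend only on y, while γ₃ and γ₄ depend only on (y,ξ). Therefore

$$M(x\sigma)-M(x)\ge g_\sigma:=\psi-t\log\sum_{y,\xi}w(y)2^{-e(\sigma,y,\xi)/t}.$$

Fix p ∈ [0,1] and let P(X=1) = p. Given X = σ, draw (U,Y) = (y,ξ) with probability proportional to w(y)2^{−e(σ,y,ξ)/t}. Then

$$\begin{aligned}\mathbf E\,g_X&=\psi+\mathbf E\,e(X,U,Y)+t\,\mathbf E\log\frac{\mathbf P(U,Y|X)}{w(U)}\\&\ge\psi+(u+r)G(Y|U)+(s+r)G(X|U,Y)+t\big(I(X;U,Y)-H(Y|U)\big).\end{aligned}\tag{11}$$

The inequality uses −E log w(U) ≥ H(U).

Let (T,Y′) be a copy of (U,Y) independent of (X,U,Y), and let Z = (U,Y). Applying (9) to the scheme (T,Y′,X,Z) shows that the last line of (11) is at least G(p).

Since p was arbitrary, Proposition 2(a) shows that M is a measure. For the given pair x, y, Proposition 1 yields

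$$KG(x)\le M(x)+O(\log n)\le n\psi+\Gamma(x,y)+O(\log n).$$

Now apply (10). □

The next theorem shows that this bound is attained. Call a length-preserving mapping *on-line* if the ith bit of its output depends only on the first i bits of its input.

**Theorem 1.** *There is a constant c such that, for all n ≥ 2 and k, ν ≥ 0, some x and y of length n satisfy*

$$KG(y)\le k+c,\qquad KG(x|y)\le\nu+c,\qquad KG(x)\ge V_n(k,\nu)-O(\log n).$$

*For ν = 0 one can take x = Φ(y), where Φ is a single computable on-line mapping independent of n and k.*

The overhead c must be constant. An overhead of order log n in k could change V_n by an amount of order log² n.

*Proof.* We construct a tree code, find a hard sequence covered by it, and then transmit the parameters of the code inside y.

An *m-type* is the distribution P of a scheme with T ∈ {1,…,5} and Z ∈ {0,…,3} whose 80 probabilities are multiples of 1/m. Four sequences τ, y, x, z of length m *match* P if two conditions hold:

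- the empirical distribution of the pairs (τᵢ,yᵢ) is the distribution of (T,Y);
- the empirical distribution of the triples (τᵢ,xᵢ,zᵢ) is the distribution of (T,X,Z).

We consider only those τ whose empirical distribution is that of T.

A *labelling* f assigns an element of {0,…,3} to every nonempty binary sequence of length at most m. Write f[y] = f(y¹)…f(yᵐ). Define

$$A(\tau,f)=\{x:\ \tau,y,x,f[y]\text{ match }P\text{ for some }y\},\qquad P_\tau(x)=\prod_{i=1}^mP(x_i|\tau_i).$$

**Lemma 1.** *Let P be an m-type and D = max(0,mJ). There are τ and f such that*

$$P_\tau(A(\tau,f))\ge2^{-D}(m+1)^{-52}.$$

*Proof.* Put Q_τ(y,x,z) = ∏ᵢ P(yᵢ|τᵢ)P(xᵢ,zᵢ|τᵢ).

We use the following standard estimate [2, Theorem 11.1.4]. If a distribution on s letters has probabilities that are multiples of 1/j, then j independent samples have exactly this empirical distribution with probability at least (j+1)^{−s}. Apply this for each value of T, with s = 2 and with s = 8. It follows that, for each τ, a match has Q_τ-probability at least (m+1)^{−50}.

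For 0 ≤ i ≤ m define

$$W_i=\prod_{j\le i}P(y_j|\tau_j)\,\frac{P(x_j|z_j,\tau_j)}{P(x_j|\tau_j)}.$$

For a matching quadruple, log W_m = mJ. Call a quadruple *good* if it matches P and Wᵢ ≤ 2^D for all i.

Every matching quadruple has a good cyclic shift. Indeed, the sequence log Wᵢ − iJ begins and ends at 0. Shift the four sequences so that they start just after a position where it is maximal. The shifted quadruple still matches P, and it satisfies log Wᵢ ≤ iJ ≤ D for all i.

There are m shifts, and a simultaneous shift of τ, y, x and z preserves Q_τ(y,x,z). Hence for some τ

$$q:=Q_\tau(\text{good})\ge(m+1)^{-51}.$$

Fix this τ. Draw x from P_τ. Draw the labels independently of each other and of x, using the distribution P(z|τᵢ) at level i. Let Wᵢ(y) be the value of Wᵢ for the quadruple τ, y, x, f[y]. Let χ(y) be the indicator that this quadruple is good. Put

$$N=\sum_y\chi(y)W_m(y).$$

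The probability of the event that x takes a given value and f[y] = z, multiplied by W_m, equals Q_τ(y,x,z). Hence **E**N = q.

Now fix y, and condition on x and f[y]. Suppose that the longest common prefix of y′ and y has length i. The labels of y′ after level i are independent of the conditioning, and

$$\sum_zP(z|\tau_j)\frac{P(x_j|z,\tau_j)}{P(x_j|\tau_j)}=1.$$

So the conditional expectation of W_m(y′) is Wᵢ(y)∏_{j>i}P(y′_j|τ_j). Summing over y′ gives

$$\mathbf E(N\mid x,f[y])\le\sum_{i=0}^mW_i(y).$$

If χ(y) = 1, the right side is at most (m+1)2^D. Since χ(y)W_m(y) is determined by x and f[y],

$$\mathbf EN^2=\sum_y\mathbf E\big(\chi(y)W_m(y)N\big)\le(m+1)2^Dq.$$

By the Cauchy–Schwarz inequality, P(N > 0) ≥ q2^{−D}/(m+1). If N > 0 then x ∈ A(τ,f). Averaging over f proves the lemma. □

**Lemma 2.** *Let A = A(τ,f) be nonempty. For every strategy S that uses only the previous outcomes, computable or not, some x ∈ A satisfies*

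$$\mathrm{Loss}_S(x)\ge mG(X|T)-\frac1\eta\ln\frac1{P_\tau(A)}.$$

*Proof.* Let γᵢ be an optimal prediction for the distribution of X given T = τᵢ. Applying Proposition 2(c) at each step gives

$$\mathbf E_{P_\tau}\exp\Big(\eta\Big(\sum_i\lambda(x_i,\gamma_i)-\mathrm{Loss}_S(x)\Big)\Big)\le1.$$

Choose γᵢ to depend only on τᵢ. Then Σᵢλ(xᵢ,γᵢ) = mG(X|T) for every x ∈ A, by the definition of a match. For some x ∈ A the exponential is at most 1/P_τ(A). □

The next lemma supplies the outcomes for the period during which the parameters are being transmitted.

**Lemma 3.** *For L ≤ n and 0 ≤ v ≤ bL there is a sequence x° of length L with*

$$v-O(\log n)\le KG(x^\circ)\le v+O(1).$$

*For v = 0 one can take x° = 0^L.*

*Proof.* Choose a sequence ω of length L on which Λ loses at least b at every step. By (2), KG(ω) ≥ bL. Put ω(j) = ω^j0^{L−j}. Then KG(ω(0)) ≤ c′ for a constant c′.

Consider the measure that agrees with KG up to length j and afterwards adds the losses of the prediction 0. It has a program of length O(log n). Hence

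$$KG(\omega(j+1))\le KG(\omega^j)+a+O(\log n)\le KG(\omega(j))+O(\log n).$$

Take x° = ω(j) for the largest j such that KG(ω(j)) ≤ v + c′. □

We return to the theorem. We may assume k, ν ≤ bn. Put Δ = V_n(k,ν) − ν, which is nonnegative by (7).

Whenever Δ = O(log n), it is enough to take y = 0ⁿ and the sequence x given by Lemma 3 with L = n and v = ν. By (7) this covers k < 1. From now on let k ≥ 1.

*Stage 1. The header.* For m ≤ n, an m-type is specified by a word w of length ℓ = 80⌈log(n+1)⌉ that lists its numerators in 80 fields of equal width. Put

$$d=\max(1,\lfloor\log(n/k)\rfloor),\qquad h=\lceil(\ell+1)/d\rceil.$$

Pad w to a word 0…01w of length hd, and split it into h digits of d bits each. The *header* of w consists of 0^d10^h1 followed by h blocks of length 2^d. Each block contains a single 1, whose position gives one digit.

A reader who knows neither n nor k can recognize the end of the header and recover w. The header contains h + 2 ones. Its length L = d + h + 2 + h2^d does not depend on w.

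We have 2^d = O(n/k) and hd = O(log n). By (5) and (7), Δ = O(kd). Consequently

$$\varepsilon:=\max\Big(\frac Ln,\ \frac{a(h+2)}k\Big)=O(h/k),\qquad\varepsilon\Delta=O(\log n).\tag{12}$$

If ε ≥ 1/2, then Δ = O(log n), and this case has been dealt with. So let ε < 1/2, and put m = n − L.

*Stage 2. The sequences.* Take a scheme attaining V₁((1−ε)k/n, ν/n), with at most 5 values of T and 4 values of Z. If ν = 0, then X is a function of (Z,T), and we take Z = X. By concavity and the bound V₁(0,ν/n) ≥ ν/n, this scheme has

$$G(X|T)\ge\big(\nu+(1-\varepsilon)\Delta\big)/n.$$

Round each probability up or down to a multiple of 1/m, keeping the sum equal to 1 and leaving zeros unchanged. This gives an m-type P.

Each conditional generalized entropy is a minimum of linear functions of the distribution with bounded coefficients. So it changes by O(1/m). Shannon entropies change by O((log m)/m). Thus the number D in Lemma 1 is O(log n).

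Let (τ,f) be the first pair, in a fixed order, that maximizes the rational number P_τ(A(τ,f)). This pair is computable from P. By Lemma 1 the maximum is at least n^{−O(1)}.

Let y° be the header of P, and let x° be given by Lemma 3 with v = Lν/n. Apply Lemma 2 to the strategy that Λ follows after the prefix x°. This gives a sequence x′ ∈ A(τ,f). Choose y′ such that τ, y′, x′, f[y′] match P, and put

$$x=x^\circ x',\qquad y=y^\circ y'.$$

By (2), Lemmas 2 and 3, and (12),

$$\begin{aligned}KG(x)&\ge\frac{L\nu}n+\frac mn\big(\nu+(1-\varepsilon)\Delta\big)-O(\log n)\\&\ge\nu+(1-\varepsilon)^2\Delta-O(\log n)\ \ge\ V_n(k,\nu)-O(\log n).\end{aligned}$$

*Stage 3. The predictors.* Consider the following strategy for y. It predicts 0 until a complete header has been read, and then computes P, m and τ. At the ith of the next m steps it issues a rational prediction, depending only on P and τᵢ, whose expected loss under P(Y|τᵢ) is within 1/m of the minimum. After these steps, or if the header is invalid, it predicts 0.

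This is one computable strategy, independent of n, k and ν. Since the pairs (τᵢ,y′ᵢ) have the prescribed empirical distribution,

$$KG(y)\le a(h+2)+(1-\varepsilon)k+O(1)\le k+O(1).$$

Next define a conditional measure. Up to and including the step at which the signals complete a header, it equals the unconditional complexity KG of the outcomes. From then on it adds the losses of a computable strategy. At the ith step after the header, this strategy computes the label zᵢ of the i signals received since the header. It issues a prediction, depending only on P, τᵢ and zᵢ, that is optimal to within 1/m for P(X|zᵢ,τᵢ). In all undefined cases it predicts 0.

This measure is also independent of n, k and ν. Since the triples (τᵢ,x′ᵢ,zᵢ) have the prescribed empirical distribution,

$$KG(x|y)\le KG(x^\circ)+m\nu/n+O(1)\le\nu+O(1).$$

Finally, let Φ output min(1,zᵢ) at the ith of the m steps after a valid header, and 0 at all other steps. If ν = 0, then x° = 0^L and x′ = f[y′], so x = Φ(y). In the cases where we took y = 0ⁿ, we have x = 0ⁿ = Φ(y). □

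Let F_n(k,ν,μ) be the maximum of KG(x) over all pairs x, y of length n with KG(y) ≤ k, KG(x|y) ≤ ν and KG([y,x]) ≤ μ. Thus F_n(k,ν) = F_n(k,ν,∞).

**Theorem 2.** *Let λ satisfy the assumptions of Section 2. There are constants c₀ and C such that, for all n ≥ 2 and all k, ν, μ ∈ [c₀,∞],*

$$|F_n(k,\nu,\mu)-V_n(k,\nu,\mu)|\le C\log n.$$

*Proof.* The upper bound is Proposition 4. By (3) we can choose c₀ ≥ max(1,c) so that the pair in Theorem 1 also satisfies KG([y,x]) ≤ k + ν + c₀.

Take a scheme attaining V_n(k,ν,μ), and put k′ = nG(Y|T) and ν′ = nG(X|Z,T). Apply Theorem 1 with the parameters

$$k''=\max(0,k'-c_0),\qquad\nu''=\max(0,\nu'-c_0).$$

The resulting pair satisfies

$$KG(y)\le\max(c_0,k')\le k,\quad KG(x|y)\le\max(c_0,\nu')\le\nu,\quad KG([y,x])\le\max(c_0,k'+\nu')\le\mu.$$

By (8), KG(x) ≥ V_n(k′,ν′) − O(log n) ≥ V_n(k,ν,μ) − O(log n). □

For 1 ≤ k ≤ bn and ν ≤ bn, (5) and (7) give V_n(k,ν) = Θ(ν + k log(2bn/k)). As k → ∞ in this range, V_n(k,ν)/log n → ∞. Hence F_n(k,ν)/V_n(k,ν) → 1, uniformly in ν ≥ c₀. In particular, the order of growth (1) does not require ν = Ω(log n).

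**Remark.** No formula independent of the version of KG can have a uniform error o(log n). To see this, add a constant j to KG on all nonempty sequences. The result is another version, whose extremal function is F_n(k−j,ν−j) + j.

Take k = ν = c₀ + j and let n be large. By Theorem 2, (5) and (7), the new extremal function is at most C′ log n, while the original one is at least (bj/a − C′) log n. Here C′ does not depend on j. For large j the two versions therefore differ by Ω(log n).

**Corollary 1.** *For the mapping Φ of Theorem 1 and all k ≥ c₀,*

$$\max\{KG(\Phi(y)):\ l(y)=n,\ KG(y)\le k\}=V_n(k,0)+O(\log n).$$

*For any other computable on-line mapping Ψ, the corresponding maximum is at most V_n(k,0) + O(log n), with a constant depending on Ψ.*

*Proof.* The lower bound follows from Theorem 1 and (8). For the upper bound, note that KG(Ψ(y)|y) = O(1), and apply Proposition 4 and (8). □

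Thus a single mapping has the optimal expanding property, up to O(log n), for all n and all k ≥ c₀. Corollary 1 concerns the worst input. The smaller expansion in [15, Theorem 1] is asserted for half of the inputs in a prescribed set, and we make no claim of that kind.

We now solve (6) for the square loss and μ = ∞. Put

$$\varphi(g)=H\Big(\frac{1-\sqrt{1-4g}}2\Big)\quad(0\le g\le\tfrac14),\qquad\varphi(g)=1\quad(g\ge\tfrac14).$$

**Theorem 3.** *For the square loss and all k, ν ≥ c₀,*

$$F_n(k,\nu)=\tfrac14\max\big\{m\in[0,n]:\ m(1-\varphi(\nu/m))\le n\varphi(k/n)\big\}+O(\log n),$$

*where the left side of the constraint is 0 at m = 0.*

*Proof.* We show that the first term on the right equals V_n(k,ν). Here G(p) = p(1−p) and H(p) = φ(G(p)).

With r = √(1−4g) we have φ′(g) = r⁻¹ log((1+r)/(1−r)). The power series of this expression shows that it increases with r. So φ is concave and nondecreasing, and Jensen's inequality gives R = φ.

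For 0 ≤ δ ≤ g ≤ 1/4 with g > 0, the monotonicity of φ′ gives

$$\varphi(g)-\varphi(\delta)=4g\int_{\delta/(4g)}^{1/4}\varphi'(4gs)\,ds\ \ge\ 4g\big(1-\varphi(\delta/(4g))\big).\tag{13}$$

Put π(θ,δ) = θ(1−φ(δ/θ)) and π(0,δ) = 0. This function is the perspective of the convex function 1−φ, so it is jointly convex. It is also nonincreasing in δ.

Take a scheme admissible for V_n(k,ν). Let g_τ and δ_τ be the values of G(X) and G(X|Z) conditional on T = τ. By Jensen's inequality and (13),

$$I(X;Z|T=\tau)\ge\varphi(g_\tau)-\varphi(\delta_\tau)\ge\pi(4g_\tau,\delta_\tau).$$

Averaging over τ gives

$$\varphi(k/n)\ge I(X;Z|T)\ge\pi\big(4G(X|T),\ \nu/n\big).$$

Thus m = 4nG(X|T) satisfies the constraint in the theorem.

Conversely, let m ∈ (0,n] satisfy the constraint. Let T be a coin with probability of heads m/n. On heads, let X be a fair bit and let Z be X flipped with probability q, where q(1−q) = min(ν/m,1/4). On tails, let X = Z = 0. Let Y be independent of these variables, with G(Y) = min(k/n,1/4). This scheme is admissible for V_n(k,ν), and nG(X|T) = m/4. □

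## 4 Predictive information and limit relations

The amount of predictive information in y about x is IG(y:x) = KG(x) − KG(x|y). We now compute the leading constants for sublinear k. They are expressed through

$$\alpha=\min\Big(\lim_{p\to0}\frac{G(p)}p,\ \lim_{p\to0}\frac{G(1-p)}p\Big),\qquad\rho=\sup_{0<p<1}\frac{G(p)}{H(p)},$$

and the supremum η\* of all η for which λ is η-mixable. By Proposition 2, these three numbers are positive and finite. For the square loss, α = 1, ρ = 1/4 and η\* = 2.

**Lemma 4.** *As κ → 0, we have R(κ) ∼ (κ/α) log(1/κ).*

*Proof.* Let the rarer value of Y have probability κ/α, at the end of [0,1] where α is attained. By concavity G(Y) ≤ κ. This gives the lower bound.

For the upper bound write p̄ = min(p,1−p), and fix 0 < ε < α. Choose p₀ > 0 such that G(p) ≥ (α−ε)p̄ whenever p̄ ≤ p₀. Suppose that G(Y|T) ≤ κ, and let p = P(Y=1|T).

The event p̄ > p₀ has probability at most κ/(bp₀), so it contributes O(κ) to H(Y|T). For small κ, Jensen's inequality shows that its complement contributes at most H(κ/(α−ε)). Since ε is arbitrary, the lemma follows. □

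**Theorem 4.** *Let k = k(n) → ∞, k = o(n), and c₀ ≤ ν = o(k log(n/k)). Then*

$$F_n(k,\nu)\ \sim\ \max_{l(x)=l(y)=n,\ KG([y,x])\le k}KG(x)\ \sim\ \frac\rho\alpha\,k\log\frac nk.$$

*Proof.* We first show that for each ε > 0 there is a C_ε such that, for all X and Z,

$$G(X)\le(\rho+\varepsilon)I(X;Z)+C_\varepsilon G(X|Z).\tag{14}$$

Let p > 0 be the probability of the rarer value of X. Take C_ε so large that θ = a/(bC_ε) ≤ 1/2. We may assume that G(X|Z) ≤ G(X)/C_ε ≤ ap/C_ε. Then (5) gives

$$I(X;Z)\ge H(p)-H(\theta p).$$

Choose p₀ ∈ (0,1/2) with H′(p₀) ≥ 2a/ρ. If p ≤ p₀, then I(X;Z) ≥ pH′(p₀)/2 ≥ G(X)/ρ. If p > p₀, then

$$I(X;Z)\ge H(p)\big(1-H(\theta/2)/H(p_0)\big)\ge G(X)/(\rho+\varepsilon),$$

provided that C_ε is large enough. This proves (14).

Applying (14) conditionally on T, we obtain

$$V_n(k,\nu)\le(\rho+\varepsilon)\,nR(k/n)+C_\varepsilon\nu.$$

For the lower bound, fix p with G(p)/H(p) ≥ ρ−ε, and take (T,Y) attaining R(k/n). Add to T an independent coin with probability of heads R(k/n)/H(p), which is at most 1 for large n. On heads let X = Z with P(X=1) = p, and on tails let X = Z = 0. This gives V_n(k,0) ≥ (ρ−ε)nR(k/n).

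We also have V_n(k,0) ≤ V_n(∞,∞,k) ≤ V_n(k,k). Both k and log n are o(k log(n/k)). Theorem 2 and Lemma 4 now give both relations. □

**Theorem 5.** *For all k ≥ c₀,*

$$\max_{l(x)=l(y)=n,\ KG(y)\le k}IG(y:x)=\max_{\nu\ge0}\big(V_n(k,\nu)-\nu\big)+O(\log n).\tag{15}$$

*If k → ∞ and k = o(n), this quantity is asymptotic to*

$$\frac{\ln2}{\alpha\eta^*}\,k\log\frac nk.$$

*Proof.* For the upper bound in (15), apply Theorem 2 with ν = KG(x|y) + c₀. For the lower bound, apply it with the maximizing value of ν increased by c₀.

The maximum on the right of (15) equals the maximum of n(G(X|T) − G(X|Z,T)) over feasible schemes with G(Y|T) ≤ k/n. Put

$$t=\sup_{I(X;Z)>0}\frac{G(X)-G(X|Z)}{I(X;Z)}.$$

Then this maximum is at most t·nR(k/n). As in the proof of Theorem 4, we can use a fixed nearly extremal pair (X,Z) with probability R(k/n)/I(X;Z). So for k = o(n) the maximum is (t − o(1))nR(k/n).

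It remains to show that t = ln 2/η\*, which is a form of the characterization of mixability in [6]. Proposition 2(d) gives t ≤ ln 2/η\*. Conversely, given predictions γᵢ and weights wᵢ, put

$$g_\sigma=-t\log\sum_iw_i2^{-\lambda(\sigma,\gamma_i)/t}.$$

Let X have any distribution, and let P(Z=i|X=σ) be proportional to the ith term of this sum. As in (11),

$$\mathbf E\,g_X\ge G(X|Z)+tI(X;Z)\ge G(X).$$

By Proposition 2(a), λ is (ln 2/t)-mixable. Hence t ≥ ln 2/η\*, and Lemma 4 completes the proof. □

For the square loss the coefficients in Theorems 4 and 5 are 1/4 and (ln 2)/2. So, for k → ∞ and k = o(n), a signal of complexity at most k can save a larger loss by helping slightly with many outcomes than by making x almost perfectly predictable.

## A Proof of Proposition 2

(a) Let S be the set of pairs that dominate (λ(0,γ),λ(1,γ)) coordinatewise for some γ. It is closed by compactness, and convex by mixability and Jensen's inequality. A point outside S is therefore strictly separated from S by a linear functional. Since S is closed upwards, the coefficients of this functional are nonnegative, and we can normalize them to (1−p,p). Its minimum on S is G(p). This proves the "if" part. The converse is immediate.

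(b) The pair (g,g) lies in S exactly when g ≥ b. So (a) gives max G = b. The lower bound on G follows from concavity and G(0) = G(1) = 0. The upper bound follows by using the predictions 0 and 1.

(c) Put ζ = exp(η(λ(X,γ_p) − λ(X,γ))). Apply mixability to γ_p and γ with weights 1−ε and ε. The resulting prediction has expected loss at least G(p). Therefore **E** ln(1−ε+εζ) ≤ 0. Dividing by ε and letting ε → 0 gives **E**ζ ≤ 1.

(d) It is enough to consider constant T. Let γ be optimal for X, and let γ_z be optimal for X given Z = z. Put h_z(σ) = η(λ(σ,γ) − λ(σ,γ_z)). By Jensen's inequality and (c),

$$\mathbf E\Big(h_z(X)-\ln\frac{\mathbf P(X|z)}{\mathbf P(X)}\ \Big|\ Z=z\Big)\le\ln\sum_\sigma\mathbf P(X=\sigma)e^{h_z(\sigma)}\le0.$$

Averaging over z gives η(G(X) − G(X|Z)) ≤ I(X;Z) ln 2. □

## References

[1] L. Addario-Berry, B. Reed, Minima in branching random walks, *Ann. Probab.* 37 (2009); arXiv:0712.2582.

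[2] T. Cover, J. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[3] P. Cuff, L. Zhao, Coordination using implicit communication, arXiv:1108.3652 (2011).

[4] L. Devroye, B. Reed, On the variance of the height of random binary search trees, *SIAM J. Comput.* 24 (1995).

[5] T. van Erven, P. Grünwald, N. Mehta, M. Reid, R. Williamson, Fast rates in statistical and online learning, *J. Mach. Learn. Res.* 16 (2015); arXiv:1507.02592.

[6] T. van Erven, M. Reid, R. Williamson, Mixability is Bayes risk curvature relative to log loss, *J. Mach. Learn. Res.* 13 (2012).

[7] O. Gossner, P. Hernández, A. Neyman, Optimal use of communication resources, *Econometrica* 74 (2006).

[8] Y. Kalnishkan, General linear relations among different types of predictive complexity, *Proc. ALT 1999*, LNAI 1720, 323–334.

[9] Y. Kalnishkan, V. Vovk, M. Vyugin, How many strings are easy to predict?, *Inform. and Comput.* 201 (2005) 55–71.

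[10] Y. Kalnishkan, M. Vyugin, V. Vovk, Generalised entropies and asymptotic complexities of languages, *Inform. and Comput.* 237 (2014).

[11] N. Merhav, On the statistical physics of directed polymers in a random medium and their relation to tree codes, arXiv:0812.2454 (2008).

[12] V. Vovk, A game of prediction with expert advice, *J. Comput. System Sci.* 56 (1998).

[13] V. Vovk, C. Watkins, Universal portfolio selection, *Proc. COLT 1998*.

[14] M. Vyugin, V. V'yugin, Non-linear inequalities between predictive and Kolmogorov complexities, *Proc. ALT 2001*; ECCC TR01-052.

[15] M. Vyugin, V. V'yugin, Predictive complexity and information, *J. Comput. System Sci.* 70 (2005); preliminary version in *Proc. COLT 2002*.
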